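\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\clip}{\mathrm{clip}}

\begin{document}

\title{The number of points needed to score a bounded copula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-point score is generally homogeneous if it does not change when the density is multiplied by functions of single variables. Such a score can be evaluated without the normalizing functions of a minimum information copula. We ask how many points a generally homogeneous proper score needs to distinguish each $d$-dimensional copula density bounded by $K>1$, with zeros allowed, from every other bounded copula density. For $d=2$ the answer is exactly $\lfloor 2K\rfloor$, so pairs suffice if and only if $K<3/2$. For $d\ge3$ pairs never suffice: the answer is $d$ if $K<2$, and it always lies between $d^{K/8}$ and $d^{13K}$. The lower bounds hold for local and nonlocal scores alike. The upper bounds come from the multi-point conditional Kullback--Leibler score, whose divergence then controls the $L^1$ distance uniformly over forecasts with a common bound. Below the lower bounds, this uniform control fails even in a finite-dimensional model of strictly positive minimum information copulas.
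\end{abstract}

\section{Introduction}
The density of a minimum information copula is an explicit function multiplied by normalizing functions, one for each variable, which are rarely available in closed form \cite{BW}. Chen and Sei \cite{CS} called a score \emph{generally homogeneous} if such factors cancel from it. Their conditional Kullback--Leibler (KL) score achieves this by using two observations at a time, and they proved that it is strictly proper on every two-dimensional minimum information copula model.

Their proof uses the positivity of the densities, and the conclusion does not extend to all copulas. On the regular $3\times3$ partition of the unit square, consider the copula densities
\[
p=\frac32\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix},\qquad
q=\begin{pmatrix}2&1&0\\0&2&1\\1&0&2\end{pmatrix}.
\]
For two observations from $p$, both densities receive the score $\log2$ if the observations share a row or a column, and $0$ otherwise. One may suspect that a better two-point score would separate them, or that some fixed number of points would work for all copulas. Neither is the case.

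We show that the number of points required is governed by the dimension and the height of the density. Let $m(d,K)$ be the least $m$ for which some generally homogeneous proper $m$-point score distinguishes each $d$-dimensional copula density $p\le K$ from every other bounded copula density. For $K>1$ we prove
\[
m(2,K)=\lfloor2K\rfloor,\qquad d^{K/8}\le m(d,K)\le d^{13K}\quad(d\ge3),
\]
and $m(d,K)=d$ if $d\ge3$ and $K<2$. Thus the growth in $K$ is linear in the plane and exponential from dimension three on. No smoothness of the density or regularity of its support is assumed. The same bounds apply to strictly positive copulas if one asks that a small conditional KL divergence force a small $L^1$ error, uniformly over $p\le K$ and $q\le K+1$.

The conditional scores themselves are known. They appear for pairs in \cite{LQ}, for larger groups in \cite{NZL}, and for general $d$ in \cite{SY}; see also \cite{MT}. These works study estimation within a given model. Casalaina-Martin et al.\ \cite{CFMW} introduced the problem of counting the observations that a loss function needs, and our lower bounds adapt their convex hull argument. We also use the moves of Diaconis and Sturmfels \cite{DS}. It is well known that tables with structural zeros can require long moves \cite{AT,RY}. Our bounds on the length depend only on $d$ and $K$, and not on the size of the table. This is what allows us to pass to copulas.

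Sections~2 and~3 fix the notation for copulas, tables and scores. Section~4 proves the lower bounds. Section~5 proves the upper bounds and combines the two in Theorem~\ref{thm:main}. Section~6 lists some remaining questions.

\section{Copulas and tables}
\subsection{Copulas}
\begin{definition}[Copula densities]
A copula density is a probability density on $[0,1]^d$, $d\ge2$, whose one-dimensional marginals are uniform. We write $\mathcal C_K$ for the set of copula densities bounded by $K$. Two densities are called different if they differ on a set of positive measure.
\end{definition}

A function of the form $\sum_{i=1}^da_i(z_i)$ is called additive. Given functions $h_1,\dots,h_k$, the minimum information copula model \cite{BW,SY} consists of the copula densities
\[
c_\theta(z)=\exp\Bigl(\sum_{j=1}^k\theta_jh_j(z)+\sum_{i=1}^da_{\theta,i}(z_i)\Bigr),
\]
where the $a_{\theta,i}$ are the normalizing functions.

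\subsection{Tables and moves}
Let $X_1,\dots,X_d$ be disjoint finite sets. Their elements are called \emph{vertices}, the elements of $X=X_1\times\dots\times X_d$ are called \emph{cells}, and a \emph{table} is a real function on $X$.

A probability table $P$ with positive marginals $P_i$ defines a copula density. We cut the $i$-th axis into intervals of lengths $P_i(x)$, $x\in X_i$, and give the box indexed by $z$ the density $P(z)/\prod_iP_i(z_i)$. The strictly positive step copula densities on a fixed partition form a minimum information copula model: take the $h_j$ to be a basis of the step functions modulo additive functions.

We identify a cell $z$ with its indicator table and let $\partial z=[z_1]+\dots+[z_d]$ be the formal sum of its vertices. Extended linearly, $\partial u$ lists the marginals of a table $u$.

\begin{definition}[Moves]
A move is an integer table $u$ with $\partial u=0$. Its degree is $\|u\|_1/2$, which is the sum of its positive entries.
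\end{definition}

\section{Scoring rules}
\subsection{Generally homogeneous scores}
Let $\mathcal P$ be the set of bounded probability densities on $[0,1]^d$. For an $m$-tuple $Z=(z^1,\dots,z^m)$ of points, put $p^{\otimes m}(Z)=\prod_jp(z^j)$.

\begin{definition}[Scores, after \cite{CS}]
An $m$-point score is a function $S(Z,q)\in(-\infty,\infty]$ such that, for $p,q\in\mathcal P$, the expectation
\[
S(p,q)=\int S(Z,q)\,p^{\otimes m}(Z)\,\mathrm dZ
\]
exists and $S(p,p)$ is finite. Its divergence is $D(p,q)=S(p,q)-S(p,p)$. The score is proper if $D\ge0$ on $\mathcal P\times\mathcal P$. It is generally homogeneous if $S(Z,\lambda q)=S(Z,q)$ whenever $\lambda(z)=\prod_i\lambda_i(z_i)$ with $\lambda_i>0$ and $q,\lambda q\in\mathcal P$.
\end{definition}

As in \cite{CS}, propriety is required for all marginals, and not only for uniform ones. We do not require locality.

\begin{definition}[The number of points]
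For $K>1$, let $m(d,K)$ be the least $m$ for which there is a generally homogeneous proper $m$-point score with $D(p,q)>0$ for all $p\in\mathcal C_K$ and all bounded copula densities $q\ne p$.
\end{definition}

\subsection{The conditional Kullback--Leibler score}
Let $G_m$ be the group that acts on $m$-tuples $Z$ by permuting the $i$-th coordinates of the $m$ points, separately for each $i=2,\dots,d$.

\begin{definition}[The conditional KL score \cite{CS,SY}]
Put
\[
\pi_q(\sigma\mid Z)=\frac{q^{\otimes m}(\sigma Z)}{\sum_{\sigma'\in G_m}q^{\otimes m}(\sigma'Z)},\qquad
S_m(Z,q)=-\log\pi_q(\mathrm{id}\mid Z),
\]
with $S_m(Z,q)=\infty$ if $q^{\otimes m}(Z)=0$. The divergence of $S_m$ is denoted by $D_m$.
\end{definition}

This score is generally homogeneous. If $q$ vanishes on a set charged by $p$, then $D_m(p,q)=\infty$. Otherwise, since $G_m$ preserves Lebesgue measure, averaging over $G_m$ gives
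\begin{equation}\label{eq:Dm}
D_m(p,q)=\int D_{\rm KL}\bigl(\pi_p(\cdot\mid Z)\,\big\|\,\pi_q(\cdot\mid Z)\bigr)\,p^{\otimes m}(Z)\,\mathrm dZ .
\end{equation}
Hence $S_m$ is proper.

\section{Lower bounds}
\subsection{An obstruction for every score}
For a density $p$ and $0<\delta<1$, write $p_\delta=(1-\delta)p+\delta$.

\begin{theorem}\label{thm:lower}
Let $p$ be the copula density of a table $P$. Suppose that the support of $P$ carries a nonzero move, but none of degree at most $m$. Then there are a step copula density $q\neq p$ on the same partition, with $\|q-p\|_\infty\le1$, and a constant $C$ such that every generally homogeneous proper $m$-point score satisfies $D(p,q)=0$ and
\begin{equation}\label{eq:positive}
D(p_\delta,q_\delta)\le C\delta\,\|S(\cdot,q_\delta)-S(\cdot,p_\delta)\|_\infty\qquad(0<\delta<1).
\end{equation}
\end{theorem}

\begin{proof}
Let $u$ be a nonzero move on the support of $P$, and let $q$ be the copula density of $P+\varepsilon u$, where $\varepsilon>0$ is small. Let $\mathcal W$ be the set of multisets of $m$ cells from the support.

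Assign a positive weight to each vertex, and let $\lambda(z)$ be the product of the weights of the vertices of $z$. For $W\in\mathcal W$, the product $\lambda^W=\prod_{z\in W}\lambda(z)$ is a monomial in the weights with exponent $\partial W$. These monomials are distinct, because otherwise the difference of two multisets would be a nonzero move of degree at most $m$. They are therefore linearly independent. It follows that the convex cone $\Gamma\subset\mathbb R^{\mathcal W}$ generated by the vectors $(\lambda^W)_W$ has an interior point $v$.

For small $\alpha>0$ and small $\varepsilon$, both $(v_W-\alpha)_W$ and $(v_W(p/q)^W)_W$ lie in $\Gamma$. Multiplying the first by $p^{\otimes m}$ and the second by $q^{\otimes m}$ gives an identity of finite sums
\begin{equation}\label{eq:mixture}
\alpha\,p^{\otimes m}+\sum_j\alpha_j(\lambda_jp)^{\otimes m}=\sum_l\beta_l(\mu_lq)^{\otimes m},
\end{equation}
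where $\alpha_j,\beta_l\ge0$ and the $\lambda_j,\mu_l$ are products of positive step functions of single variables.

Put $\Delta=S(\cdot,q)-S(\cdot,p)$. It is integrable against each term of \eqref{eq:mixture}, since $p$, $q$, $\lambda_jp$ and $\mu_lq$ are bounded by constant multiples of one another. By general homogeneity, the normalized version of $\lambda_jp$ has the same score as $p$. Propriety then gives $\int\Delta\,(\lambda_jp)^{\otimes m}\ge0$. In the same way, $\int\Delta\,(\mu_lq)^{\otimes m}\le0$. Integrating $\Delta$ against \eqref{eq:mixture} yields $\alpha D(p,q)\le0$.

If $p,q$ are replaced with $p_\delta,q_\delta$, the two sign inequalities still hold, and the two sides of \eqref{eq:mixture} differ by $O(\delta)$ in $L^1$. This proves \eqref{eq:positive}.
\end{proof}

\subsection{Three examples}
It remains to find tables that have a low copula density and no short moves.

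\begin{example}[A cycle]\label{ex:cycle}
Let $d=2$ and $n=\lfloor2K\rfloor$. Give mass $1/(2n)$ to each of the cells $(j,j)$ and $(j,j+1)$, with $j$ taken modulo $n$. The copula density is at most $n/2\le K$. The moves on the support are the multiples of the alternating sum of the $2n$ cells, which has degree $n$.
\end{example}

\begin{example}[Height close to one]\label{ex:star}
Let $d\ge3$ and label each $X_i$ by $\{0,1\}$. Give masses proportional to $1$, $s$ and $s^{d+1}$ to the zero vector $\mathbf 0$, to each unit vector $e_i$, and to $\mathbf 1=(1,\dots,1)$, respectively. As $s\to0$, the copula densities of these cells tend to $1$, $1$ and $0$. So for any $K>1$, the density lies in $\mathcal C_K$ when $s$ is small. The moves on the support are the multiples of the table with entries $1$ at $\mathbf 1$, $d-1$ at $\mathbf 0$ and $-1$ at each $e_i$. Its degree is $d$.
\end{example}

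The next example contains a chain of cells along which the entries of a move grow geometrically. Petrache \cite{Pe} used an infinite chain of this kind in optimal transport. Here further cells are added to keep the density proportional to the length of the chain.

\begin{example}[A chain]\label{ex:chain}
Let $d\ge3$ and $r\ge1$, and label each $X_i$ by the integers modulo $r+1$. Take the cells
\[
b_j=(j,j,0,\dots,0),\qquad c_j=(j,j+1,j,\dots,j)\qquad(0\le j\le r).
\]
For $3\le i\le d$ and $1\le j\le r$, take also the cell $t_{ij}$ that has $j$ in positions $2$ and $i$, and $0$ elsewhere. Give masses proportional to $1/2$ to $b_0$, to $1/(2r)$ to the other $b_j$, to $s$ to the $t_{ij}$, and to $s^d$ to the $c_j$.

As $s\to0$, the first two marginals tend to $(1/2,1/(2r),\dots,1/(2r))$, and the others are asymptotic to $(1,s,\dots,s)$. The copula densities of the four kinds of cells thus tend to $2$, $2r$, $4r$ and $0$. So the density lies in $\mathcal C_K$ if $K>4r$ and $s$ is small.

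For a table $u$ on this support, the marginals at a label $j\ge1$ vanish if and only if
\[
u(b_j)=u(t_{ij})=-u(c_j)\quad(3\le i\le d),\qquad u(c_{j-1})=(d-1)u(c_j).
\]
Given these equations, the marginals at the label $0$ vanish if and only if the entries of $u$ sum to zero, which determines $u(b_0)$. Hence there is exactly one move for each integer value of $u(c_r)$. Since $(d-1)^2\ge d$, a nonzero move has degree at least
\[
\sum_{j=0}^r(d-1)^j\ge d(d-1)^{r-1}\ge d^{(r+1)/2}.
\]
For $K>4$ we may take $r=\lceil K/4\rceil-1$, and the degree is then at least $d^{K/8}$.
\end{example}

\section{Upper bounds}
Throughout this section, finite sets and their products carry the uniform probability measure. Put
\[
\overline m(d,K)=
\begin{cases}
\lfloor2K\rfloor&(d=2),\\
d&(d\ge3,\ K<2),\\
\lfloor2Kd^{12K}\rfloor&(d\ge3,\ K\ge2).
\end{cases}
\]
This number does not change when $K$ is increased by a sufficiently small amount.

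\subsection{Short moves on dense supports}
\begin{definition}[Dense sets and admissible moves]
Let $\Omega\subset\Omega'\subset X$. The link of $x\in X_i$ in $\Omega$ is the set of $y\in\prod_{j\ne i}X_j$ with $(x,y)\in\Omega$. The set $\Omega$ is $K$-dense if every link has measure at least $1/K$. A move is admissible if it vanishes outside $\Omega'$ and is nonnegative outside $\Omega$.
\end{definition}

One should think of $\Omega$ as the support of the true density, and of $\Omega'\setminus\Omega$ as the cells charged only by the forecast.

\begin{theorem}\label{thm:moves}
If $\Omega$ is $K$-dense, then every admissible move is a nonnegative linear combination of admissible moves of degree at most $\overline m(d,K)$.
\end{theorem}

\begin{proof}
\emph{The case $d=2$.} The counting here resembles the usual bound on the diameter of a graph by its minimum degree \cite{EPPT}. An admissible move is a sum, without cancellation, of admissible cycles
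\[
\sum_{j\bmod n}\bigl\{(x_j,y_j)-(x_{j+1},y_j)\bigr\}
\]
with distinct $x_j$ and distinct $y_j$. Suppose that $n>2K$. The measures of the links of the $x_j$ add up to more than $2$, so some $y$ lies in three of these links. Cut the cycle at the three vertices. To the arc from $x_a$ to $x_b$, add $(x_b,y)-(x_a,y)$. This gives three admissible moves whose sum is the cycle. Each arc has at most $n-2$ positive cells, so each move has degree at most $n-1$. Induction on the degree completes this case.

\medskip
\emph{The case $d\ge3$ and $K<2$.} The links of any $x,x'\in X_i$ have a common element $y$. Put $w(x,x')=(x,y)-(x',y)$, so that $\partial w(x,x')=[x]-[x']$. Fix vertices $o_i\in X_i$, and for each $x\in X_1$ fix a cell $\zeta(x)\in\Omega$ with first vertex $x$. For $z\in\Omega'$ and $x,x'\in X_i$, the tables
\[
z-\zeta(z_1)-\sum_{i\ge2}w(z_i,\zeta(z_1)_i),\qquad
w(x,x')-w(x,o_i)+w(x',o_i)
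\]
are admissible moves of degrees at most $d$ and $3$. Thus $z$ equals its move of the first kind, plus moves of the second kind, plus
\[
\Bigl\{\zeta(z_1)-\sum_{i\ge2}w(\zeta(z_1)_i,o_i)\Bigr\}+\sum_{i\ge2}w(z_i,o_i).
\]
The last expression is an additive function of $z$. It cancels when we multiply by an admissible move $u(z)$ and sum over $z$. Negative coefficients arise only for moves supported in $\Omega$, and the negatives of such moves are admissible.

\medskip
\emph{The case $d\ge3$ and $K\ge2$.} We reduce the marginal conditions to $O(K)$ equations, whatever the values of $d$ and $|X_i|$.

\emph{Step 1: deleting coordinates.} A fiber of a set of cells in direction $i$ is a set $\{x\in X_i:(x,y)\text{ is in the set}\}$ with $y$ fixed. If all fibers of $\Omega$ in some direction have measure at most $1/2$, project that coordinate away. This at least doubles the measure of the set and of the link of each remaining vertex. Repeat as long as possible. At least one coordinate survives, because $\Omega$ projects onto each $X_i$.

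Number the deleted coordinates $1,\dots,t$ in order, and let $\Omega^j$ be the projection of $\Omega$ onto the coordinates greater than $j$. For $0\le j\le t$, links in $\Omega^j$ have measure at least $2^j/K$, and $\Omega^j$ has measure at most $2^{j-t}$. In particular $2^t\le K$, so
\[
\kappa:=2^{1-t}K\ge2 .
\]

\emph{Step 2: choosing representatives.} Let $j\le t$. The links in $\Omega^{j-1}$ of the vertices of $X_j$ are subsets of $\Omega^j$. Hence a maximal disjoint family of them has at most $\kappa$ members. The link of each $x\in X_j$ meets the link of some vertex $x^*$ from this family. Lifting to $\Omega$, we obtain a difference $w(x)$ of two cells of $\Omega$ with
\begin{equation}\label{eq:low}
\partial w(x)=[x]-[x^*]+(\text{terms in coordinates less than }j).
\end{equation}

For each $i>t$, choose a fiber $F_i$ of $\Omega^t$ in direction $i$ of measure greater than $1/2$, and a vertex $o_i\in F_i$. For $x\in X_i$, put
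\[
g(x)=[x]-[o_i],\qquad U(x)=F_i\times(\text{link of $x$ in }\Omega^t)\subset\prod_{l>t}X_l .
\]
If $y\in U(x)$, then
\[
g(x)+\partial y=\partial(x,y_{-i})+[y_i]-[o_i]
\]
is the image under $\partial$ of a signed sum of three cells of $\Omega^t$. Each $U(x)$ has measure at least $1/\kappa$. Choose a maximal disjoint family among these sets, for all $i>t$ together. It has at most $\kappa$ members, and each $U(x)$ meets a member $U(x^*)$. Using a common element $y$ and lifting to $\Omega$, we obtain a signed sum $w(x)$ of six cells of $\Omega$ with
\begin{equation}\label{eq:high}
\partial w(x)=g(x)-g(x^*)+(\text{terms in coordinates at most }t).
\end{equation}
Let $g_1,\dots,g_r$ list $\sum_{i>t}[o_i]$, the representatives $g(x^*)$ in \eqref{eq:high}, and the representatives $[x^*]$ in \eqref{eq:low}. Then $r+1\le2+(t+1)\kappa\le(t+2)\kappa$.

\emph{Step 3: reducing a cell.} Given $z\in X$, start from the table $z-\sum_{i>t}w(z_i)$, whose $\ell^1$ norm is at most $6d+1$. By \eqref{eq:high}, its marginals in the coordinates greater than $t$ are $\sum_{i>t}[o_i]+\sum_{i>t}g(z_i^*)$.

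Next treat $j=t,\dots,1$ in turn. If the $j$-th marginal of the current table is $\sum_xn_x[x]$, subtract $\sum_xn_xw(x)$. By \eqref{eq:low}, this turns the $j$-th marginal into $\sum_xn_x[x^*]$ and leaves the higher marginals unchanged. It at most triples the norm, since $\sum_x|n_x|$ is at most the current norm.

We end with an integer table $\hat z$ and a vector $c(z)\in\mathbb Z^r$ of collected coefficients such that
\[
\partial\hat z=\sum_lc_l(z)g_l,\qquad
\|\hat z\|_1,\ \|c(z)\|_1\le B:=3^t(6d+1)\le d^{t+3}.
\]
The table $z-\hat z$ is supported in $\Omega$. By construction, $z-\hat z$ and $c(z)$ are linear functions of $\partial z$. Every move $u$ therefore satisfies
\begin{equation}\label{eq:reduce}
\sum_zu(z)c(z)=0,\qquad u=\sum_zu(z)\hat z .
\end{equation}

\emph{Step 4: circuits.} We use the following standard fact \cite[Chapter 4]{St}. A vector $u$ in the kernel of a matrix with $r$ rows is a nonnegative combination of kernel vectors $v$ with at most $r+1$ nonzero entries, where each nonzero entry has the sign of the corresponding entry of $u$ and is a minor of the matrix up to sign.

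Apply this to an admissible move $u$ and the matrix with columns $c(z)$. Its minors are at most $B^r$ in absolute value, by Hadamard's inequality. For each $v$ in the decomposition, $\hat v=\sum_zv(z)\hat z$ is a move. It agrees with $v$ outside $\Omega$, so it is admissible. By \eqref{eq:reduce}, $u$ is a nonnegative combination of the $\hat v$. Their degrees are at most
\[
\frac{r+1}2B^{r+1}\le(t+2)2^{-t}K\cdot d^{(t+3)(t+2)2^{1-t}K}\le2Kd^{12K}.\qedhere
\]
\end{proof}

\subsection{Stability of the normalization}
Theorem~\ref{thm:moves} will show that a small divergence makes $q/p$ nearly a product of functions of single variables. We must then deduce from the marginals that $q$ is close to $p$. Stability of the normalizing functions is known for kernels bounded above and away from zero \cite{CL}. Here there is no lower bound, and the factors may have many different orders of magnitude. We compress them while keeping the relevant signs, an idea familiar from \cite{FT}. Below, $E$ denotes the average over $X$.

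\begin{theorem}\label{thm:stable}
Let $p,q:X\to[0,L]$, where $L\ge1$. Suppose that $E[p\mid z_i=x]$ and $E[q\mid z_i=x]$ are within $\eta$ of $1$ for all $i$ and $x\in X_i$. If an additive function $A=\sum_ia_i$ satisfies
\begin{equation}\label{eq:approx}
q\le e^{A}(p+\eta),\qquad p\le e^{-A}(q+\eta),
\end{equation}
then $E|p-q|\le C\sqrt\eta$, where $C$ depends only on $d$ and $L$.
\end{theorem}

\begin{proof}
All constants depend only on $d$ and $L$, and we may assume that $\eta$ is small. From \eqref{eq:approx},
\begin{equation}\label{eq:sign}
(q-p)\,\mathrm{sgn}A\ge(p+q)\tanh(|A|/2)-2\eta .
\end{equation}
For $T\ge1$, put $\varepsilon(T)=E[(p+q)1_{\{|A|>T\}}]$. We first prove that
\begin{equation}\label{eq:key}
E\bigl[(p+q)\tanh(|A|/2)\min(|A|/T,1)\bigr]\le C\{\varepsilon(T)^2+\eta\}.
\end{equation}

Call $x\in X_i$ \emph{exceptional} if $E[p1_{\{|A|>T\}}\mid z_i=x]>1/4$, and \emph{regular} otherwise. The exceptional vertices have measure at most $4\varepsilon(T)$ in each $X_i$. For regular $x$, the set $\{y:|A(x,y)|\le T\}$ has measure at least $1/(2L)$. Two such sets are disjoint if the values of $a_i$ differ by more than $2T$. So for each $i$ there are at most $2L$ real numbers, called centers, such that $a_i(x)$ is within $2T$ of a center for every regular $x$. Assign such a center to each regular vertex, and list all centers as $v\in\mathbb R^n$, where $n\le2dL$.

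Put $R=(2d+1)T$ and $\clip_R(s)=\max(-R,\min(s,R))$. Consider the conditions
\[
\clip_{2R}(\ell\cdot v')=\clip_{2R}(\ell\cdot v)\qquad(\ell\in\{0,\pm1\}^n)
\]
on $v'\in\mathbb R^n$. They are linear equations and inequalities with coefficients $0,\pm1$ and right-hand sides in $[-2R,2R]$. The solution set contains $v$ and contains no line. By Cramer's rule, an extreme point $v'$ satisfies $\|v'\|_\infty\le CT$. For regular $x\in X_i$ with center $v_j$, put $a_i'(x)=a_i(x)-v_j+v'_j$.

Now let $x\in X_i$ be exceptional and put $s=a_i(x)$. Let $w$ range over the sums of one center from each of the other coordinates, and let $w'$ be the corresponding sums for $v'$. We want $s'$ with
\begin{equation}\label{eq:helly}
\clip_R(s'+w')=\clip_R(s+w)\qquad\text{for all }w .
\end{equation}
Each condition confines $s'$ to an interval, so it suffices to satisfy any two of them, say for $w_1\ge w_2$. If $w_1-w_2<2R$, then $w_1'-w_2'=w_1-w_2$, and $s'=s+w_1-w_1'$ works. Otherwise both differences are at least $2R$. We then take $s'=s+w_1-w_1'$ if $s+w_1\le R$, take $s'=s+w_2-w_2'$ if $s+w_2\ge-R$, and take $s'=R-w_1'$ in the remaining case. So \eqref{eq:helly} has a solution. Truncating it, we get a solution with $|s'|\le R+d\|v'\|_\infty$, and we put $a_i'(x)=s'$.

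Let $A'=\sum_ia_i'$, where now $|a_i'|\le CT$. At a cell with at most one exceptional vertex, we have $A=b+\rho$ and $A'=b'+\rho$ with $|\rho|\le2dT$ and $\clip_R(b)=\clip_R(b')$. Thus $\clip_T(A')=\clip_T(A)$ at this cell, and \eqref{eq:sign} gives
\[
(q-p)A'\ge(p+q)\tanh(|A|/2)\min(|A|,T)-CT\eta .
\]
The other cells have measure at most $C\varepsilon(T)^2$, and $|(q-p)A'|\le CT$ on them. On the other hand, the marginal conditions give $E[(q-p)A']\le CT\eta$. Dividing by $T$ proves \eqref{eq:key}.

For $T\ge2$, inequality \eqref{eq:key} implies $\varepsilon(T/2)\le C_1\{\varepsilon(T)^2+\eta\}$. Since $X$ is finite, $\varepsilon(2^j)=0$ for large $j$. If $4C_1^2\eta\le1$, downward induction on $j$ gives $\varepsilon(1)\le2C_1\eta$. Then \eqref{eq:key} with $T=1$ gives
\[
E\bigl[(p+q)A^21_{\{|A|\le1\}}\bigr]\le C\eta .
\]
On $\{|A|\le1\}$, we have $|p-q|\le2|A|(p+q)+e\eta$ by \eqref{eq:approx}. The remaining cells contribute at most $\varepsilon(1)$ to $E|p-q|$. The Cauchy--Schwarz inequality finishes the proof.
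\end{proof}

\subsection{From tables to copulas}
\begin{theorem}\label{thm:upper}
Let $1\le K\le L<\infty$ and $m\ge\overline m(d,K)$. If $p_n\in\mathcal C_K$, $q_n\in\mathcal C_L$ and $D_m(p_n,q_n)\to0$, then $\|p_n-q_n\|_1\to0$.
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1/2)$ so small that $K'=K/(1-2\eta)$ satisfies $\overline m(d,K')=\overline m(d,K)$. Put
\[
H_n=\{p_n\ge\eta\},\qquad\tilde p_n=\max(p_n,\eta),\qquad f_n=\log(q_n/\tilde p_n),
\]
and write $f_n(Z)=\sum_jf_n(z^j)$ for a tuple $Z$. We may assume that $D_m(p_n,q_n)<\infty$, so that $f_n$ is finite almost everywhere on $H_n$.

\emph{Step 1: rearrangements of at most $m$ points.} We claim that for $k\le m$, $\sigma\in G_k$ and $\tau>0$,
\begin{equation}\label{eq:short}
\mathrm{Leb}\{Z\in H_n^k:f_n(\sigma Z)-f_n(Z)>\tau\}\to0 .
\end{equation}
Let $k=m$. On $H_n^m$ we have $p_n^{\otimes m}\ge\eta^m$ and $\pi_{p_n}(\mathrm{id}\mid Z)\ge(\eta/K)^m/|G_m|$. By \eqref{eq:Dm} and Pinsker's inequality, it follows that
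\[
1_{H_n^m}(Z)\left\{\frac{q_n^{\otimes m}(\sigma Z)}{q_n^{\otimes m}(Z)}-\frac{p_n^{\otimes m}(\sigma Z)}{p_n^{\otimes m}(Z)}\right\}\to0
\]
in measure. On $H_n^m$, the ratio $\tilde p_n^{\otimes m}(\sigma Z)/\tilde p_n^{\otimes m}(Z)$ is at least the second ratio above, and also at least $(\eta/K)^m$. This gives \eqref{eq:short}. For $k<m$, append $m-k$ points of $H_n$ that are fixed by $\sigma$, and use $\mathrm{Leb}(H_n)\ge(1-\eta)/K$.

\emph{Step 2: a random grid.} Draw $N$ independent uniform points on each axis. They form a grid indexed by a set $X$ with $|X_i|=N$. Round the values of $p_n$ and $q_n$ on the grid down to multiples of $\eta$, and call the resulting pair of tables $(\bar p,\bar q)$ the \emph{pattern}. Say that a pattern is good if all marginal averages of $\bar p$ and $\bar q$ are within $2\eta$ of $1$ and
\[
E|\bar p-\bar q|\ge\|p_n-q_n\|_1-2\eta .
\]
Condition on the vertex at which a marginal average is taken. Changing one other point changes that average by at most $L/N$. Likewise, changing any one point changes $E|\bar p-\bar q|$ by at most $L/N$. By the bounded differences inequality \cite{McD}, each of these $2dN+1$ averages deviates from its mean by more than $\eta$ with probability at most $2\exp(-2\eta^2N/(dL^2))$.

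We can therefore fix $N$, independently of $n$, so that the pattern is good with probability at least $1/2$. There are finitely many patterns. So for each $n$, some good pattern $(\bar p,\bar q)$ has probability at least $\gamma>0$, where $\gamma$ does not depend on $n$. For this pattern put
\[
\Omega=\{\bar p>0\},\qquad\Omega'=\Omega\cup\{\bar q>0\}.
\]
Since $\bar p\le K$, the set $\Omega$ is $K'$-dense.

\emph{Step 3: repeated vertices.} A move may use a vertex several times, and \eqref{eq:short} says nothing about tuples with repeated coordinates. We handle this by the blow-up argument of Erd\H os \cite{Er}. Draw $m$ independent copies of each of the $dN$ points. By Jensen's inequality, applied to one variable at a time, the probability that every selection of one copy per vertex produces $(\bar p,\bar q)$ is at least $\gamma^{m^{dN}}$.

This bound does not depend on $n$, and the enlarged grid has a fixed size. Hence, by \eqref{eq:short}, for any $\tau>0$ and all large $n$ there is an enlarged grid with the following properties:
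\begin{enumerate}
\item every selection produces $(\bar p,\bar q)$;
\item $f_n$ is finite at all copies of the cells of $\Omega'$;
\item $f_n(\sigma Z)-f_n(Z)\le\tau$ for all $k\le m$, all $\sigma\in G_k$, and all $k$-tuples $Z$ of grid points in $H_n$ that use no copy of a vertex twice.
\end{enumerate}
For $z\in\Omega'$, let $\bar f(z)$ be the average of $f_n$ over the $m^d$ copies of $z$.

Let $u$ be an admissible move of degree $k\le m$. List its negative cells with multiplicity. Since $\partial u=0$, some $\sigma\in G_k$ turns this list into a list of the positive cells. Assign distinct copies to the occurrences of each vertex in the first list, uniformly at random and independently for different vertices. Each cell in either list is then uniformly distributed over its copies. Averaging property~3 gives
\begin{equation}\label{eq:moves}
\sum_zu(z)\bar f(z)\le\tau .
\end{equation}

\emph{Step 4: an additive approximation.} Let $\beta$ be the least number for which some additive $A$ satisfies $\bar f\le A+\beta$ on $\Omega'$ and $\bar f\ge A-\beta$ on $\Omega$. By linear programming duality,
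\[
\beta=\max\sum_z\{u^+(z)-u^-(z)\}\bar f(z),
\]
where $u^+$ and $u^-$ are nonnegative tables supported in $\Omega'$ and $\Omega$, respectively, with $\partial u^+=\partial u^-$ and $\|u^+\|_1+\|u^-\|_1=1$. The maximum is attained at an extreme point, which is rational. By Theorem~\ref{thm:moves}, $u^+-u^-$ is then a nonnegative combination of admissible moves of degree at most $m$.

For fixed $N$, only finitely many pairs $(\Omega,\Omega')$ and extreme points occur. So \eqref{eq:moves} gives $\beta\le C_N\tau$, with $C_N$ independent of $n$ and $\tau$. Take $\tau=\eta/C_N$.

Among the copies of a cell of $\Omega'$, one has $f_n\le\bar f$ and one has $f_n\ge\bar f$. Consequently
\[
\bar q\le e^{A+\eta}(\bar p+\eta),\qquad\bar p\le e^{-A+\eta}(\bar q+\eta)
\]
on all of $X$; the first inequality is trivial outside $\Omega'$, and the second outside $\Omega$. Theorem~\ref{thm:stable} now applies with a constant multiple of $\eta$. As the pattern is good, $\|p_n-q_n\|_1\le2\eta+C\sqrt\eta$ for all large $n$, where $C$ depends only on $d$ and $L$. Letting $\eta\to0$ completes the proof.
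\end{proof}

\subsection{The number of points}
Put $\underline m(2,K)=\lfloor2K\rfloor$, and $\underline m(d,K)=\max(d,d^{K/8})$ for $d\ge3$.

\begin{theorem}\label{thm:main}
For $K>1$, we have $\underline m(d,K)\le m(d,K)\le\overline m(d,K)$. In particular:
\begin{enumerate}
\item $m(2,K)=\lfloor2K\rfloor$;
\item $m(d,K)=d$ if $d\ge3$ and $K<2$;
\item $d^{K/8}\le m(d,K)\le d^{13K}$ if $d\ge3$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $m<\underline m(d,K)$, then one of Examples~\ref{ex:cycle}--\ref{ex:chain} gives a density $p\in\mathcal C_K$ to which Theorem~\ref{thm:lower} applies. For $d\ge3$ and $K\le4$, Example~\ref{ex:star} is enough. This proves the lower bound. The upper bound is Theorem~\ref{thm:upper} applied to constant sequences. For the third statement, note that $2K\le d^K$.
\end{proof}

The same bounds hold for uniform identification of positive densities by the conditional KL score.

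\begin{corollary}\label{cor:positive}
Let $K>1$. Consider the following property: for each $\varepsilon>0$ there is $\tau>0$ such that $D_m(p,q)<\tau$ implies $\|p-q\|_1<\varepsilon$ for all strictly positive $p\in\mathcal C_K$ and $q\in\mathcal C_{K+1}$. The property holds if $m\ge\overline m(d,K)$. If $m<\underline m(d,K)$, it fails within a single finite-dimensional minimum information copula model.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:upper}. For the second, take $p\in\mathcal C_K$ as in the preceding proof and $q$ from Theorem~\ref{thm:lower}. Then $p_\delta\in\mathcal C_K$ and $q_\delta\in\mathcal C_{K+1}$ are positive step copula densities on one partition, so they belong to one model. Their conditional KL scores lie between $0$ and $\log|G_m|+m\log((K+1)/\delta)$. By \eqref{eq:positive}, $D_m(p_\delta,q_\delta)=O(\delta\log(1/\delta))$ as $\delta\to0$. However, $\|p_\delta-q_\delta\|_1\to\|p-q\|_1>0$.
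\end{proof}

\section{Conclusions}
We have measured the cost of general homogeneity by the number of observations that a proper score must use at once to identify every copula density bounded by $K$. In two dimensions this number is $\lfloor2K\rfloor$, and the conditional KL score attains it. In particular, the two-point score of \cite{CS} has the uniform property of Corollary~\ref{cor:positive} exactly when $K<3/2$. In three or more dimensions, at least $d$ points are needed for every $K>1$, and $\log m(d,K)$ is of order $K\log d$, uniformly in both variables.

These are worst-case statements, and a particular model may need far fewer points. For $d\ge3$ and $K\ge2$ we have not determined $m(d,K)$ exactly, and we do not know whether the conditional KL score attains it. We have also not treated unbounded forecasts. Finally, Theorem~\ref{thm:upper} gives no useful rate. It would be interesting to know whether $D_m(p,q)$ is bounded below by a constant times a power of $\|p-q\|_1$ under its assumptions, and how the best exponent depends on $K$.

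\end{document}
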